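\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sampling Marked Renewal Processes on Stable Unbounded Regions\\
by Counting Long Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Consider a stationary renewal process with i.i.d.\ marks $V_n$ such that
$E|V_n|^{1/\alpha}<\infty$. Blanchet and Dong showed that its finitely many
points in the region $\{(t,v):|v|\geq|t|^{\alpha}\}$ can be sampled exactly,
given suitable access to the distributions of the gaps and the marks, including
a bound on the integrated tail of $|V_n|^{1/\alpha}$. We give a short proof of
this theorem which needs no additional assumption. Our sampler draws one random
integer, runs the ordinary process until it has seen that many long gaps, and
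redraws the last mark from a tail distribution. It involves no maximum of a
random walk, no change of measure and no conditioned arrival path. Exact
simulation of the stationary infinite server queue follows.

\section{Introduction}\label{sec:intro}

Let $\cdots<A_{-2}<A_{-1}<0<A_1<A_2<\cdots$ be the epochs of a time stationary
renewal process on the line, with gap distribution $G$. Attach to them i.i.d.\
real marks $V_n$ with distribution $F$, independent of the epochs. Put
$Z_n=(A_n,V_n)$ and $\mathcal M=\{Z_n:n\neq0\}$. In the terminology of Blanchet
and Dong \cite{BD12}, a Borel set $\mathcal B\subset\mathbb R^2$ is
\emph{stable} if $\mathcal M\cap\mathcal B$ is almost surely finite.

The main result of \cite{BD12} is an exact sampler for
$\mathcal M\cap\mathcal B$ when $\mathcal B$ lies in
\[
\mathcal C_\alpha=\{(t,v):|v|\geq|t|^{\alpha}\}
\]
and $E|V_1|^{1/\alpha}<\infty$, under computational assumptions recalled in
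Section~\ref{sec:alg}. The difficulty is to know when to stop, since no initial
stretch of the process reveals whether a very large mark is still to come.

The known solution compares both $A_n$ and $|V_n|^{1/\alpha}$ with a linear
function of $n$. This creates two last passage problems, one for the marks and
one for a random walk, and the second takes most of the work. We compare them
instead with a multiple of the \emph{number of long gaps} seen so far. The
inequality for $A_n$ then holds on every path, so the random walk problem
disappears. Moreover, given the number of long gaps before the last large mark,
the process up to that mark needs no conditioning except on the mark itself.

The paper contains the following.

i) A self-contained proof of the sampling theorem of \cite{BD12}, under
Assumptions H1--H3 below, which are implied by those of \cite{BD12}; see
Section~\ref{sec:alg}.

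ii) The resulting exact sampler for the steady state of the infinite server
queue, under the same assumptions with $\alpha=1$; see Section~\ref{sec:queue}.

iii) Bounds on the expected cost of this sampler at arrival rates of order
$\lambda$. The cost is $O(\lambda^{q/(q-1)})$ if the service time has a finite
moment of order $q>2$, and $O(\lambda\log\lambda)$ if it has an exponential
moment, provided the corresponding tail bound is supplied to the algorithm; see
Section~\ref{sec:cost}.

The numerical experiments and the sensitivity analysis in \cite{BD12} are
applications of the sampler, and we do not revisit them.

\subsection*{Relevant literature}

The closest work is \cite{BD12} and its sequel \cite{BD15}. Both simulate a
negative drift random walk up to a last passage time by exponential tilting and
rejection, following ideas of \cite{EG00,BS11}. They also simulate the
successive exceedances of the marks, and then extend whichever path is shorter
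under its conditional law. The sequel removes the exponential moment condition
on the gaps by truncation, so the absence of that condition below is not new.
Another route to the infinite server queue is sketched in
\cite[Section~7]{BPS19}. It passes through a multi-server queue and also relies
on sampling maxima of random walks.

We need to sample the last success among independent trials with summable
probabilities. This problem is solved by sandwiching an infinite product in
\cite{BD12,BD15}, by recycling a uniform variable in
\cite[Section~4.1]{GMU19}, and by Poisson thinning in \cite{BNV26}. Our
Algorithm~1 is a variant of the method of \cite{GMU19}, and we include its
proof. Drawing the last success first and the earlier trials afterwards is
described for independent trials in the introduction of \cite{BNV26}.

Bounding a gap $X$ from below by $aI(X>a)$ is the textbook way to show that the
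renewal function is finite \cite[Section~3.2]{Ross}, and the proof of
Lemma~\ref{lem:path} is a last exit decomposition of the kind familiar from
Markov chains. Our contribution is to combine these two devices so that they
replace the random walk construction and the conditional path extensions. We
have not found this combination in the literature.

\section{Sampling from stable unbounded regions}\label{sec:alg}

As in \cite{BD12}, algorithms use exact real arithmetic and independent uniform
random variables. Write $X_n=A_{n+1}-A_n$ for $n\geq1$, and $\overline G=1-G$.
\medskip

\noindent{\bf Assumptions:}

{\bf H1)} $E|V_1|^{1/\alpha}<\infty$ for some $\alpha>0$.

{\bf H2)} For each $b\geq0$ we can evaluate $P(|V_1|\geq b)$ and, if it is
positive, sample $V_1$ given $|V_1|\geq b$. We can also evaluate a function $u$
such that
\[
\int_t^\infty P(|V_1|^{1/\alpha}>\nu)\,d\nu\leq u(t),
\qquad u(t)\to0\ \text{ as }t\to\infty .
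\]

{\bf H3)} The gaps are positive and have finite mean $\mu$. We can evaluate
$G$, sample from $G$, and sample from the equilibrium distribution $G_{eq}$,
whose density on $(0,\infty)$ is $\overline G/\mu$.
\medskip

These follow from Assumptions A1--A4 of \cite{BD12}. Indeed, H1 is A1. In A2 the
law $F$ is known and can be sampled on intervals, and $\{v:|v|\geq b\}$ is a
union of two intervals. If $u$ is supplied only at the integers, use
$u(\lfloor t\rfloor)$. Finally, H3 is contained in A3 and A4, which also require
an exponential moment and samplers for the exponential tilts of $G$.

\begin{theorem}[Blanchet and Dong]\label{thm:main}
Assume H1--H3. Every Borel set $\mathcal B\subset\mathcal C_\alpha$ is stable.
Moreover, there is an algorithm (Algorithm~3 below) which stops with probability
one and outputs a random set with the law of $\mathcal M\cap\mathcal C_\alpha$.
Intersecting the output with $\mathcal B$ gives an exact sample of
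$\mathcal M\cap\mathcal B$.
\end{theorem}

We first treat the points with $n\geq1$. Until Section~\ref{sec:two} the value
$A_1>0$ is fixed, and $V_1,X_1,V_2,X_2,\ldots$ are independent with laws $F$ and
$G$.

Choose $a>0$ with $p:=\overline G(a)>0$, and call a gap \emph{long} if it
exceeds $a$. The \emph{level} of the point $Z_n$ is
\[
L_n=\#\{1\leq i<n:X_i>a\}.
\]
Call $Z_n$ a \emph{candidate} if $|V_n|\geq(aL_n)^{\alpha}$. Since
$A_n\geq aL_n$,
\begin{equation}\label{eq:cand}
\text{every point $Z_n\in\mathcal C_\alpha$ with $n\geq1$ is a candidate.}
\end{equation}
Let $E_k$ be the event that some point of level $k$ is a candidate. The event
$E_0$ always occurs. Set
\[
h_k=P\big(|V_1|\geq(ak)^{\alpha}\big),\qquad
q_k=\frac{h_k}{p+(1-p)h_k},\qquad
\epsilon_k=\frac{u(ak)}{ap}.
\]

\begin{proposition}\label{prop:levels}
The events $E_k$ are independent, $P(E_k)=q_k$, and
$\sum_{j>k}q_j\leq\epsilon_k$. In particular, there are almost surely only
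finitely many candidates.
\end{proposition}

\begin{proof}
Cut the i.i.d.\ sequence $(V_n,X_n)$ after each long gap. This gives finite
i.i.d.\ blocks, one for each level, so the $E_k$ are independent. A block
contains a candidate if its first point is one, or if that point is not one, the
following gap is not long, and the rest of the block contains one. Hence
\[
P(E_k)=h_k+(1-h_k)(1-p)P(E_k),
\]
which gives $P(E_k)=q_k$. Next, $q_j\leq h_j/p$ and
$ah_j\leq\int_{a(j-1)}^{aj}P(|V_1|^{1/\alpha}>\nu)\,d\nu$. Summing over $j>k$
gives the bound. The last claim follows from the Borel--Cantelli lemma.
\end{proof}

Let $\tau$ be the index of the last candidate, and let
\[
K=L_\tau=\max\{k:E_k\text{ occurs}\}.
\]
By \eqref{eq:cand} it is enough to sample $(Z_1,\ldots,Z_\tau)$. We draw $K$
first, and then the points given $K$.

\subsection{Simulation of $K$}

The following procedure carries out trials with success probabilities
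$q_1,q_2,\ldots$, reusing its uniform variable after each failure. It stops once
that variable is too large to produce another success.
\medskip

\noindent\textbf{Algorithm 1 (Outputs $K$)}
\begin{itemize}
\item[Step 0.] Set $k=0$ and $K=0$. Draw $U\sim\mathrm{Unif}[0,1]$.
\item[Step 1.] If $U>\epsilon_k$, output $K$ and stop.
\item[Step 2.] Increase $k$ by one. If $U\leq q_k$, set $K=k$ and draw a new
$U$. Otherwise replace $U$ by $(U-q_k)/(1-q_k)$. Return to Step 1.
\end{itemize}

\begin{lemma}\label{lem:K}
The number $T$ of executions of Step 2 satisfies $P(T>k)\leq\epsilon_k$, so it
is finite almost surely. The output has the law of $K$.
\end{lemma}

\begin{proof}
Let the recursion in Step 2 run forever. Write $U_k$ for the value of $U$ after
$k$ executions, and $I_k=I(U_{k-1}\leq q_k)$. In either branch of Step 2 the new
value of $U$ is conditionally uniform. So, by induction, $U_k$ is uniform and
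independent of $(I_1,\ldots,I_k)$, and the $I_k$ are independent
Bernoulli$(q_k)$ variables. Also $P(T>k)\leq P(U_k\leq\epsilon_k)\leq\epsilon_k$.

If $U_k>\sum_{j>k}q_j$, then $I_{k+1}=0$ and
\[
U_{k+1}\geq U_k-q_{k+1}>\sum_{j>k+1}q_j .
\]
This inequality therefore persists once it holds, and it holds at $k=T$ by
Proposition~\ref{prop:levels}. Thus $I_j=0$ for all $j>T$, and the output is the
last $k$ with $I_k=1$, or $0$ if there is none. By
Proposition~\ref{prop:levels} this has the law of $K$.
\end{proof}

\subsection{Simulation of $\{Z_n:1\leq n\leq\tau\}$}

Write $\mathbf Z_n=(Z_1,\ldots,Z_n)$. Let $\sigma_k$ be the index of the last
point of level $k$, so that $X_{\sigma_k}$ is the $(k+1)$st long gap. Unlike
$\tau$, this index is found by simply running the process.

\begin{lemma}\label{lem:path}
Suppose that $P(K=k)>0$. Let $\widehat{\mathbf Z}$ be obtained from
$\mathbf Z_{\sigma_k}$ by replacing its last mark with an independent draw of
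$V_1$ given $|V_1|\geq(ak)^{\alpha}$. Then the conditional law of
$\mathbf Z_\tau$ given $K=k$ is the law of $\widehat{\mathbf Z}$.
\end{lemma}

\begin{proof}
Note that $h_k>0$. Fix $n\geq1$ and a Borel set $H\subset\mathbb R^{2n}$, and let
\[
D=\{\mathbf Z_n\in H,\ L_n=k,\ |V_n|\geq(ak)^{\alpha}\}.
\]
This event is independent of the sequence $(X_n,V_{n+1},X_{n+1},\ldots)$, whose
law does not depend on $n$. On $D$, we have $\tau=n$ exactly when
\[
|V_{n+j}|^{1/\alpha}<ak+a\sum_{i=n}^{n+j-1}I(X_i>a)\quad\text{for all }j\geq1 .
\]
This is a condition on that sequence, and its probability $c_k$ depends only on
$k$. Therefore
\begin{equation}\label{eq:true}
P(K=k,\ \tau=n,\ \mathbf Z_\tau\in H)=c_k\,P(D).
\end{equation}
On the other hand, $\{\sigma_k=n\}=\{L_n=k,\ X_n>a\}$. Since $V_n$ is
independent of all the other variables, replacing it amounts to conditioning on
the event $|V_n|\geq(ak)^{\alpha}$, of probability $h_k$. Therefore
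\begin{equation}\label{eq:sim}
P(\sigma_k=n,\ \widehat{\mathbf Z}\in H)=\frac{p}{h_k}\,P(D).
\end{equation}
The measures on finite sequences given by \eqref{eq:true} and \eqref{eq:sim}
differ by a factor which depends on neither $n$ nor $H$. The second is a
probability measure, so it is the normalization of the first.
\end{proof}

Lemmas~\ref{lem:K} and~\ref{lem:path} show that the next procedure stops almost
surely and that its output has the law of $\mathbf Z_\tau$.
\medskip

\noindent\textbf{Algorithm 2 (Given $A_1$, outputs $Z_1,\ldots,Z_\tau$)}
\begin{itemize}
\item[Step 1.] Draw $K$ with Algorithm 1.
\item[Step 2.] Draw $X_1,X_2,\ldots$ from $G$ until $K+1$ of them are long. Let
$n$ be the number drawn, and set $A_{i+1}=A_i+X_i$ for $1\leq i<n$.
\item[Step 3.] Draw $V_1,\ldots,V_{n-1}$ from $F$, and draw $V_n$ from $F$
conditioned on $|V_n|\geq(aK)^{\alpha}$. Output $(A_i,V_i)$, $1\leq i\leq n$.
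\end{itemize}

\subsection{Simulation of $\mathcal M\cap\mathcal C_\alpha$}\label{sec:two}

The two halves of $\mathcal M$ are linked through the gap that covers the
origin. We use the standard description of a stationary renewal process (see
\cite[Chapter~8]{Tho}):
\begin{equation}\label{eq:stat}
P(A_1\in ds,\ A_1-A_{-1}\in dy)=\mu^{-1}I(0<s<y)\,ds\,G(dy),
\end{equation}
and all other gaps are i.i.d.\ with law $G$, independent of $(A_{-1},A_1)$.
\medskip

\noindent\textbf{Algorithm 3 (Outputs $\mathcal M\cap\mathcal C_\alpha$)}
\begin{itemize}
\item[Step 1.] Draw $A_1$ from $G_{eq}$. Draw $Y$ from $G$ repeatedly until
$Y>A_1$, and set $A_{-1}=A_1-Y$.
\item[Step 2.] Run Algorithm 2 twice, independently, starting from $A_1$ and
from $|A_{-1}|$. Change the sign of the epochs in the second run.
\item[Step 3.] Output those points of the two runs which lie in
$\mathcal C_\alpha$.
\end{itemize}

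\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 stops because $\overline G(A_1)>0$ almost surely, and it produces the law
\eqref{eq:stat}. Given $(A_{-1},A_1)$, the forward half of $\mathcal M$ and the
reflection of its backward half are independent processes of the kind treated
above, and $\mathcal C_\alpha$ is invariant under the reflection. By
Proposition~\ref{prop:levels} each half has a last candidate, and by
\eqref{eq:cand} no later point lies in $\mathcal C_\alpha$. This proves
stability. Step 2 samples each half exactly up to its last candidate, in
finitely many operations, so the output has the law of
$\mathcal M\cap\mathcal C_\alpha$.
\end{proof}

\noindent{\bf Remark:} The rejection loop in Step 1 has infinite mean length if
the gaps are unbounded. This can be avoided when, as in \cite{BD12}, one can
sample from the law proportional to $e^{\delta y}G(dy)$ for some $\delta>0$.
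Propose $Y$ from that law and accept it with probability $\delta Ye^{-\delta Y}$.
The number of proposals is geometric, and the accepted value has law
$yG(dy)/\mu$. Taking $A_1$ uniform on $(0,Y)$ then gives \eqref{eq:stat}.
\medskip

\noindent{\bf Remark:} Proposition~1 of \cite{BD12} asserts that, for
$0<\epsilon<\mu$, almost surely
$|V_{n+1}|^{1/\alpha}\leq n(\mu-\epsilon)\leq A_{n+1}$ for all large $n$. We did
not need it. It follows from the strong law of large numbers, which gives
$A_{n+1}/n\to\mu$ and $|V_{n+1}|^{1/\alpha}/n\to0$.

\section{Application to the infinite server queue}\label{sec:queue}

Regard $A_n$ as an arrival time and $V_n\geq0$ as a service time, and assume
H1--H3 with $\alpha=1$. The stationary state at time zero consists of the time
$|A_{-1}|$ since the last arrival and the remaining service times $V_n-|A_n|$ of
the customers with $n<0$ and $V_n>|A_n|$.

\subsection{Algorithm for the queue}

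These customers are all points of $\mathcal C_1$ in the backward half of
$\mathcal M$, and $|A_{-1}|$ has law $G_{eq}$ by \eqref{eq:stat}. One run of
Algorithm 2 therefore gives an exact sample of the state, and no rejection step
is needed.
\medskip

\noindent\textbf{Algorithm 4 (Outputs the stationary state of the queue)}
\begin{itemize}
\item[Step 1.] Draw $A_1$ from $G_{eq}$ and run Algorithm 2.
\item[Step 2.] Output $A_1$ as the time since the last arrival. Output the
positive values among the $V_i-A_i$ as the remaining service times.
\end{itemize}

\subsection{Running time}\label{sec:cost}

We measure cost by $T+n$, where $T$ is the number of iterations of Algorithm 1
and $n$ is the number of points generated by Algorithm 2. To speed up the
arrivals by a factor $\lambda$, divide the gaps and the threshold $a$ by
$\lambda$. This leaves $p$ unchanged and gives
$\epsilon_k=\lambda u(ak/\lambda)/(ap)$.

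By Markov's inequality, H2 holds with $u(t)=Ct^{1-q}$ if $EV_1^q<\infty$ for
some $q>1$, and with $u(t)=Ce^{-\theta t}$ if $Ee^{\theta V_1}<\infty$ for some
$\theta>0$, for a suitable constant $C$.

\begin{proposition}\label{prop:cost}
Assume H1--H3 with $\alpha=1$. As $\lambda\to\infty$, the expected cost of
Algorithm 4 is $O(\lambda^{q/(q-1)})$ if $u(t)=Ct^{1-q}$ with $q>2$, and
$O(\lambda\log\lambda)$ if $u(t)=Ce^{-\theta t}$ with $\theta>0$.
\end{proposition}

\begin{proof}
We have $K\leq T$ and $En=(EK+1)/p$, so it is enough to bound $ET$. By
Lemma~\ref{lem:K}, $ET\leq m+1+\sum_{k>m}\epsilon_k$ for every $m\geq0$. In the
first case take $m=\lambda^{q/(q-1)}$. Then $\epsilon_k$ is a constant multiple
of $(m/k)^{q-1}$, and the sum is $O(m)$. In the second case take
$m=\lambda\log\lambda/(\theta a)$. Then $\epsilon_k$ is a constant multiple of
$e^{-\theta a(k-m)/\lambda}$, and the sum is $O(\lambda)$.
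\end{proof}

\noindent{\bf Remark:} These are the orders obtained in
\cite[Theorem~1]{BD15} for the number of arrivals generated by the random walk
method. Our constants may be larger. The lower bound $aL_n$ on $A_n$ grows by
$a\overline G(a)\leq\mu$ per arrival on average, whereas the bound in
\cite{BD12,BD15} grows by $\mu-\epsilon$. It is thus natural to choose $a$ to
maximize $a\overline G(a)$. For exponential gaps the maximum is $\mu/e$.

\end{document}
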